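# Recovering a p-box from its expectations: the polynomial case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many moments almost never identify a probability distribution. We show that p-boxes behave differently. Under a condition on one tail, a p-box whose bounds do not touch inside its support is determined by the lower expectations of quadratic functions, that is, by its set of attainable (mean, variance) pairs. Some condition is needed: we construct two distinct bounded p-boxes of this kind with the same set. Cubic functions determine the non-degenerate focal sets of every p-box, and indeed of every random interval. This yields all p-boxes sharing given expectation bounds on polynomials of degree at most $d$, for each $d\ge3$.

## 1. Introduction

An imprecise model is often reported through a few summaries, such as bounds on the mean, the variance or a quadratic loss. It is natural to ask how much of the model these summaries retain. For a single distribution, the expectations of all quadratic functions amount to two numbers. A lower expectation is not linear, so it may retain much more.

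Utkin and Destercke [9] compute the expectation bounds of a function with one maximum over a p-box, and illustrate their formulas with the loss $60-(x-5)^2$. They note that, for a symmetric function, the level at which the minimizing distribution passes from one bound to the other depends only on the position of the maximum. Moving the parabola therefore scans the p-box level by level. We ask whether this scan can be inverted: **do the lower expectations of polynomials of a fixed degree determine the p-box?**

For p-boxes whose focal sets are not points, we show that degree three always suffices. Degree two suffices under mild conditions, but not always.

To our knowledge, this inverse problem has not been studied. Stoye [7] solves the direct problem of finding the joint region of mean and variance from bounds on a distribution function. Miranda, de Cooman and Quaeghebeur [5] determine the distribution functions compatible with an infinite sequence of precise moments. The closest identification result is that of Diaye, Koshevoy and Molchanov [2], who extend the lift zonoid [3] to random sets. For a random interval, their lift expectation uses the functions $(u_0+ux)_+$, which span an infinite-dimensional space. It identifies the marginal laws of the two endpoints, hence a p-box, but not their joint law. Here a three-dimensional space of functions usually identifies the p-box, and a four-dimensional one identifies the joint law of any non-degenerate random interval.

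Section 2 states the problem and describes what quadratic functions measure. Section 3 treats the simple case of affinely related bounds. Section 4 gives a determinacy criterion for general bounds, followed by the counterexample. Section 5 deals with cubic and higher degrees.

## 2. General problem statement

A p-box $[\underline F,\overline F]$ is the set of distribution functions $F$ with $\underline F\le F\le\overline F$. We write $\underline{\mathbb E}(h)$ and $\overline{\mathbb E}(h)=-\underline{\mathbb E}(-h)$ for the infimum and supremum of $\int h\,dF$ over this set. Whenever polynomials of degree $d$ are involved, all bounds are assumed to have finite moments of order $d$.

Two models are *$d$-equivalent* if their lower expectations agree on all polynomials of degree at most $d$. A p-box is *$d$-determinate* if no other p-box is $d$-equivalent to it.

The set of pairs $(\int x\,dF,\int x^2dF)$ is convex. It is also compact, by weak compactness and uniform integrability, and its support function is $\overline{\mathbb E}$. Hence two p-boxes are 2-equivalent exactly when they have the same attainable (mean, variance) pairs.

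### 2.1. Random set view

For $\gamma\in(0,1)$, the *focal set* at level $\gamma$ is $[a_\gamma,b_\gamma]$, where
$$a_\gamma=\inf\{x:\overline F(x)\ge\gamma\},\qquad b_\gamma=\inf\{x:\underline F(x)\ge\gamma\}.$$
Taking $\gamma$ uniform gives a random interval $[a,b]$. We write $\mathbf P,\mathbf E$ for ordinary probability and expectation. As in [9, Section 2.2],
$$\underline{\mathbb E}(h)=\mathbf E\min_{[a,b]}h,\qquad \overline{\mathbb E}(h)=\mathbf E\max_{[a,b]}h. \tag{1}$$
Indeed, every $F$ in the p-box has its quantiles in the focal sets, and every measurable selection of the focal sets has its law in the p-box.

For an arbitrary random interval, we take (1) as the definition. Its law comes from a p-box exactly when it is carried by a *chain*, that is, a set of intervals totally ordered by $a\le a'$, $b\le b'$.

### 2.2. Quadratic functions

Let $m=(a+b)/2$ and $r=(b-a)/2$, and put
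$$w(x)=\mathbf P(a\le x<b),\qquad \nu(B)=\mathbf E[2r\,\mathbf 1_B(m)],\qquad Q(c)=\mathbf E[(m-c)^2+r^2].$$
For a p-box, $w=\overline F-\underline F$ is the vertical width. The measure $\nu$ is obtained by sliding the area between the bounds horizontally onto the midpoints. Both have total mass $\Sigma=\mathbf E(b-a)$.

**Lemma 1.** *Two random intervals are 2-equivalent if and only if they have the same $w$, $\nu$ and $Q$. They then also share the function*
$$D(c)=\mathbf E\,(r-|c-m|)_+^2=\int|x-c|\,\big(w(x)\,dx-\nu(dx)\big). \tag{2}$$

*Proof.* The maximum of $(x-c)^2$ on $[a,b]$ is $(m-c)^2+r^2+2r|m-c|$. Its minimum is $(m-c)^2+r^2-\int_a^b|x-c|\,dx$. Therefore
$$\overline{\mathbb E}\big((x-c)^2\big)=Q(c)+\int|x-c|\,\nu(dx),\qquad \underline{\mathbb E}\big((x-c)^2\big)=Q(c)-\int|x-c|\,w(x)\,dx. \tag{3}$$
The second derivatives in $c$, as distributions, are $2+2\nu$ and $2-2w$. This recovers $\nu$ and $w$, and then $Q$. Conversely, (3) gives the bounds for every polynomial of degree two, and $\mathbf Em\pm\Sigma/2$ gives those for $x$.

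Formula (2) follows from $\int_a^b|x-c|\,dx-2r|m-c|=(r-|c-m|)_+^2$. ∎

**Lemma 2.** *For a p-box, the function $\rho(c)=\sup_\gamma(r_\gamma-|c-m_\gamma|)$ is finite and 1-Lipschitz. It satisfies $\rho(m_\gamma)=r_\gamma$ and $D\le\rho^2w$.*

*Proof.* We have $r_\gamma-|c-m_\gamma|=\min(c-a_\gamma,b_\gamma-c)$. By monotonicity, this is at most $\max(c-a_{\gamma'},b_{\gamma'}-c)$ for every $\gamma'$. This proves finiteness and, with $c=m_{\gamma'}$, the equality. A finite supremum of 1-Lipschitz functions is 1-Lipschitz. Finally, the integrand in $D(c)$ is at most $\rho(c)^2$ and vanishes unless $a<c<b$. ∎

**Example 1.** The running example of [9] has $\underline F=1-e^{-0.2x}$ and $\overline F=1-e^{-0.5x}$ for $x\ge0$. Here
$$w(x)=e^{-0.2x}-e^{-0.5x},\qquad \nu(dx)=\tfrac{12}{49}\,xe^{-2x/7}dx,\qquad Q(c)=c^2-7c+29.$$
For $h=60-(x-5)^2$, formula (3) gives the bounds $29.745$ and $52.737$, in agreement with [9, Example 3] up to rounding.

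## 3. The simple case of affinely related bounds

We begin with bounds that differ by a change of location and scale. A convexity argument settles this case, whatever the shape of the bounds.

**Proposition 1.** *Suppose that $a_\gamma<b_\gamma$ and $b_\gamma=qa_\gamma+q'$ for all $\gamma$, with constants $q>0$ and $q'$. Then the p-box is 2-determinate.*

*Proof.* If $q=1$, take $\phi(x)=x^2$. Otherwise, a translation and possibly a reflection reduce to $b=qa$ with $q>1$ and $a>0$. In that case take $\phi(x)=1/x$ for $x>0$, and $\phi=+\infty$ elsewhere.

In both cases $\int\phi w=\mathbf E\int_a^b\phi<\infty$. Moreover, the area between the graph of $\phi$ and its chord over $[a_\gamma,b_\gamma]$ is a constant $\lambda>0$, independent of $\gamma$. Put
$$g_c(t)=\frac1{2t}\Big(\lambda+\int_{c-t}^{c+t}\phi\Big),\qquad t>0.$$
Where $g_c$ is finite, $2t^2g_c'(t)$ equals the area cut off by the chord over $[c-t,c+t]$, minus $\lambda$. This area increases strictly with $t$. Hence, for every midpoint $c=m_\gamma$, the unique minimizer of $g_c$ is $\rho(c)$.

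Consider a 2-equivalent p-box, and mark its quantities with a tilde. By Lemmas 1 and 2, for every Borel $f\ge0$,
$$\mathbf E\big[f(\tilde m,\tilde r)\mathbf 1_{\tilde r>0}\big]=\int f(c,\tilde\rho(c))\,\frac{\nu(dc)}{2\tilde\rho(c)}, \tag{4}$$
and likewise without tildes. Consequently
$$\int g_c(\tilde\rho(c))\,\nu(dc)=\lambda\,\mathbf P(\tilde r>0)+\int\phi w\le\lambda+\int\phi w=\int g_c(\rho(c))\,\nu(dc).$$
Thus $\tilde\rho=\rho$ $\nu$-almost everywhere. By (4), $\mathbf P(\tilde r>0)=1$ and $(\tilde m,\tilde r)$ has the law of $(m,r)$. ∎

**Example 2.** In Example 1 we have $b=2.5\,a$, so no other p-box has the same mean–variance region. The proposition also covers any distribution known up to a fixed measurement error $\pm\varepsilon$.

## 4. Quadratic functions and general bounds

Call a p-box *strict* if $a_\gamma<b_\gamma$ for all $\gamma$ and the union $J$ of the open intervals $(a_\gamma,b_\gamma)$ is connected. For continuous bounds, this means that $\underline F(x)<\overline F(x)$ whenever $\overline F(x)>0$ and $\underline F(x)<1$. By left-continuity of $a$ and $b$, we have $J=\{D>0\}$.

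A strict p-box with finitely many focal sets is easy to reconstruct. Let $x$ be the left end of the support of $w$, and $c$ the leftmost atom of $\nu$. The first focal set is $[x,2c-x]$, with mass $\nu(\{c\})/(2c-2x)$. One subtracts its contributions from $w$ and $\nu$ and repeats. The difficulty in general is that there is no first focal set, so a discrepancy may grow out of the tail.

### 4.1. A determinacy criterion

The next condition plays the role of Carleman's condition in the classical moment problem [1]. By Lemma 1, it can be checked from the mean–variance region alone.

**Proposition 2.** *A strict p-box is 2-determinate if, for some $c_0\in J$,*
$$\liminf_{c\downarrow\inf J}\ \nu\big((-\infty,c]\big)\,\exp\int_c^{c_0}\sqrt{\frac{w(x)}{D(x)}}\,dx=0. \tag{5}$$
*The mirror condition at $\sup J$ is also sufficient.*

No assumption of strictness, continuity or tail behaviour is made on the competing p-box. The proof uses an $L^1$ comparison, in the spirit of Kruzhkov's estimate for conservation laws [4].

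*Proof.* By reflection, it suffices to treat (5). Consider a 2-equivalent p-box, marked with tildes. It has the same $w$, $\nu$ and $D$. Put $\omega=\sqrt{w/D}$, which is locally bounded on $J$. By Lemma 2,
$$\omega\ge1/\rho\quad\text{and}\quad\omega\ge1/\tilde\rho\quad\text{on }J. \tag{6}$$

**Step 1: area as a common parameter.** Let
$$S(\gamma)=\int_0^\gamma 2r_u\,du,\qquad M(s)=\inf\{c:\nu((-\infty,c])>s\}.$$
Define $\tilde S$ likewise, and extend both $S$ and $\tilde S$ by $\Sigma$ beyond $1$. Since $\nu$ is carried by $J$, we have $M(s)\in J$ for $0<s<\Sigma$.

If $0<\tilde S(\gamma)<\Sigma$, then $\tilde r_\gamma>0$. Otherwise the focal set at level $\gamma$ would be a point $x$ with mass of $w$ on both sides, so $x\in J$. By monotonicity, no focal set of the second p-box would contain $x$ in its interior, which contradicts $D(x)>0$.

Monotonicity of the midpoints gives $M(S(\gamma)-)\le m_\gamma\le M(S(\gamma))$, and $M$ has countably many jumps. The same holds with tildes. Hence, at almost every level where the area lies in $(0,\Sigma)$,
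$$m=M(S),\quad S'=2\rho(M(S)),\qquad \tilde m=M(\tilde S),\quad \tilde S'=2\tilde\rho(M(\tilde S)). \tag{7}$$

**Step 2: an $L^1$ identity.** Set
$$W_\gamma(x)=\min(\gamma,\overline F(x))-\min(\gamma,\underline F(x)),$$
so that $W_\gamma\ge0$ and $\int W_\gamma=S(\gamma)$. Fix a shift $\kappa$. For $\gamma$ and $\gamma+\kappa$ in $(0,1)$, let
$$Y(\gamma)=\int|\tilde W_{\gamma+\kappa}-W_\gamma|\,dx\ \ge\ |\tilde S(\gamma+\kappa)-S(\gamma)|.$$

Because the widths agree, the two shifted differences coincide:
$$v:=\tilde{\underline F}-\kappa-\underline F=\tilde{\overline F}-\kappa-\overline F.$$
For fixed $x$, the quantity $\Delta(p)=\min(\gamma,p+v)-\min(\gamma,p)$ has the sign of $v$, and its modulus is non-increasing in $p$. Therefore
$$|\tilde W_{\gamma+\kappa}-W_\gamma|=|\Delta(\overline F)-\Delta(\underline F)|=|\Delta(\underline F)|-|\Delta(\overline F)|.$$

The derivative of $|\Delta(\underline F(x))|$ in $\gamma$ is the indicator that $\gamma$ lies between $\underline F(x)$ and $\tilde{\underline F}(x)-\kappa$. Up to endpoints, this says that $x$ lies between $b_\gamma$ and $\tilde b_{\gamma+\kappa}$. The term $|\Delta(\overline F(x))|$ is treated in the same way. By Fubini's theorem, $Y$ is locally absolutely continuous, and almost everywhere
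$$Y'=|\tilde b_{\gamma+\kappa}-b_\gamma|-|\tilde a_{\gamma+\kappa}-a_\gamma|\le2\,|\tilde m_{\gamma+\kappa}-m_\gamma|. \tag{8}$$

**Step 3: a non-increasing quantity.** Define
$$\Lambda(s)=\exp\int_{M(s)}^{c_0}\omega\quad(0<s<\Sigma),\qquad \Lambda(s)=0\quad(s\ge\Sigma).$$
This function is non-increasing. Given $s\in(0,\Sigma)$, choose $\gamma_0$ and $\kappa$ with $S(\gamma_0)=\tilde S(\gamma_0+\kappa)=s$.

For $\gamma\ge\gamma_0$, let $s_1\le s_2$ be the two numbers $S(\gamma)$ and $\tilde S(\gamma+\kappa)$. As long as $s_2<\Sigma$, put
$$L(\gamma)=\int_{s_1}^{s_1+Y}\Lambda,\qquad c_i=M(s_i).$$
By (7), almost everywhere $s_1'=2\rho_*(c_1)$, where $\rho_*$ is either $\rho$ or $\tilde\rho$. By (6) and the Lipschitz property,
$$\frac{\Lambda(s_2)}{\Lambda(s_1)}\le\exp\Big(-\int_{c_1}^{c_2}\frac{dc}{\rho_*(c_1)+c-c_1}\Big)=\frac{\rho_*(c_1)}{\rho_*(c_1)+c_2-c_1}.$$
Using (7), (8) and $s_1+Y\ge s_2$, we obtain
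$$L'\le2\Lambda(s_2)\big(\rho_*(c_1)+c_2-c_1\big)-2\Lambda(s_1)\rho_*(c_1)\le0.$$
Since $Y(\gamma_0)\le2s$, it follows that
$$\int_{s_1}^{s_2}\Lambda\le L(\gamma)\le L(\gamma_0)\le2s\Lambda(s). \tag{9}$$

**Step 4: passing to the tail.** There is a sequence $s\downarrow0$ along which $s\Lambda(s)\to0$. If $\nu$ vanishes near $\inf J$, this holds because $\Lambda$ is bounded. Otherwise take $s=\nu((-\infty,c])$, note that $M(s)\ge c$, and apply (5).

Along this sequence, $\gamma_0\to0$ and $\kappa\to\kappa_0:=\sup\{\gamma\ge0:\tilde S(\gamma)=0\}$. Since $\Lambda>0$ on $(0,\Sigma)$, (9) gives $S(\gamma)=\tilde S(\gamma+\kappa_0)$ as long as both are below $\Sigma$. By continuity, they reach $\Sigma$ together. The first does so only at $\gamma=1$, and the second no later than $1-\kappa_0$. Hence $\kappa_0=0$ and $S=\tilde S$. Differentiation gives $r=\tilde r$, and (7) gives $m=\tilde m$, almost everywhere. ∎

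Condition (5) rarely needs to be evaluated directly.

**Corollary 1.** *A strict p-box is 2-determinate if one of the following conditions, or its mirror image, holds:*

1. *$J$ is bounded below, and $\underline F=0<\overline F$ on some non-trivial interval.*
2. *$J$ is unbounded below, and $\nu(dx)\le\varepsilon\,w(x)\,dx$ near $-\infty$ for some $\varepsilon<1/2$.*

*Proof.* In the first case, the midpoints stay away from $\inf J$, so $\nu$ vanishes near it.

In the second case, (2) gives $D''=2(w-\nu)\ge2(1-\varepsilon)w$ near $-\infty$, and
$$D'(c)=2\int_{-\infty}^c(w\,dx-d\nu)\ge\nu((-\infty,c]).$$
With $\theta=(2-2\varepsilon)^{-1/2}<1$, we get
$$\sqrt{w/D}\le\theta\sqrt{D''/D}\le\frac\theta2\Big(\frac{D''}{D'}+\frac{D'}{D}\Big).$$
The expression in (5) is therefore at most a constant times $(D')^{1-\theta/2}D^{-\theta/2}$. If (5) failed, we would have $D'\ge CD^\beta$ near $-\infty$, with $C>0$ and $\beta=\theta/(2-\theta)<1$. The positive function $D^{1-\beta}$ would then have derivative bounded below by a positive constant on a left half-line, which is impossible. ∎

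**Example 3.** The first case covers strict p-boxes built on a bounded range from finitely many imprecise percentiles. The second covers the envelope of the normal laws with mean in $[\mu_1,\mu_2]$, $\mu_1<\mu_2$, and standard deviation in $[\sigma_1,\sigma_2]$. In its left tail, $w\sim\overline F$, which is the normal distribution function with parameters $(\mu_1,\sigma_2)$. The density of $\nu$ there is a linear factor times the normal density with parameters $(\frac{\mu_1+\mu_2}2,\frac{\sigma_1+\sigma_2}2)$. The ratio $\nu/w$ thus tends to zero.

### 4.2. An indeterminate p-box

In the classical moment problem, bounded support ensures determinacy. Here it does not.

**Proposition 3.** *There are two distinct strict p-boxes with bounded support that are 2-equivalent. They satisfy (5) and its mirror image if the integral is multiplied by a small enough positive constant.*

*Proof.* We build two weighted lists of intervals with the same $w$, $\nu$ and $Q$.

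**Step 1: terms.** Divide the line into cells $C_k$ of equal length, and put
$$e_k=\mathbf 1_{C_{k-1}}-2\cdot\mathbf 1_{C_k}+\mathbf 1_{C_{k+1}}.$$
Identities between such functions are understood almost everywhere. For $i\le j$ and $\ell=j-i+1$, consider the inner interval $A^-=C_i\cup\dots\cup C_j$ and the outer interval $A^+=C_{i-1}\cup\dots\cup C_{j+1}$. Taking second differences shows that
$$\beta_{i,j}:=\ell\,\mathbf 1_{A^+}-(\ell+2)\mathbf 1_{A^-}=\sum_{k=1}^{\ell}k(\ell+1-k)\,e_{i+k-1}.$$
For $\ell=2,3,4,5$, the coefficients are $(2,2)$, $(3,4,3)$, $(4,6,6,4)$ and $(5,8,9,8,5)$.

A *term* $p\beta_{i,j}$ with $p>0$ adds $A^+$ with mass $p\ell$ to the first list, and $A^-$ with mass $p(\ell+2)$ to the second. If $p<0$, we use $|p|$ and exchange the lists. In either case, the term contributes equally to $\nu$ and $\tilde\nu$. It contributes $p\beta_{i,j}$ to $w-\tilde w$, and $-2pm$ to $\mathbf Em-\mathbf E\tilde m$, where $m$ is its midpoint.

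Both lists remain chains if $i$ and $j$ are non-decreasing from one term to the next, and both increase strictly whenever the sign changes.

**Step 2: moves.** The coefficients above give three identities, the first for $0\le t\le1$:
$$\begin{aligned}
(B_t)\quad&(28+t)e_0-(2+2t)\beta_{0,1}-(8-t)\beta_{0,2}+12\beta_{1,3}\\
&\qquad-(8+t)\beta_{2,4}-(2-2t)\beta_{3,4}+\tfrac{28-t}2\beta_{4,5}=(28-t)e_5,\\[2pt]
(N)\quad&2e_0-\beta_{0,1}=-2e_1,\\[2pt]
(H)\quad&40(e_1+3e_2+3e_3+e_4)-8\beta_{1,5}-14\beta_{2,5}+9\beta_{3,6}\\
&\qquad+18\beta_{4,6}-10\beta_{5,7}-25\beta_{6,7}=-80e_7.
\end{aligned}$$
The bracket in $(H)$ takes the values $1,1,-2,-2,1,1$ on $C_0,\dots,C_5$. It is therefore a single function $e_k$ for cells of twice the length; this is the usual refinement relation for quadratic splines.

Each identity is a *move*: it adds terms to a *residual*, which is a multiple of some $e_k$, and leaves a new residual. After translation, dilation and multiplication by a real number, the moves can be concatenated. Move $(B_t)$ multiplies the amplitude of the residual by $(28-t)/(28+t)$, and $(N)$ reverses its sign. Move $(H)$ multiplies it by $-2$ and halves the cells.

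The chain rule of Step 1 holds within each move. Each move ends with a term $\beta_{k-1,k}$ having the sign of the new residual $e_k$. Moves $(B_t)$ and $(N)$ begin with $\beta_{k,k+1}$ and the opposite sign, so the rule holds at these junctions too.

At the start of $(H)$ the sign also changes. In terms of the smaller cells, one list passes from cells $-2,\dots,5$ to cells $1,\dots,5$. The other passes from cells $0,\dots,3$ to cells $0,\dots,6$. Both remain chains.

Finally, consecutive inner intervals always share a cell. This remains true when the zero term in $(B_1)$ is omitted.

**Step 3: the right half.** Start with unit cells, $C_0$ centred at the origin, and residual $28e_0$. Apply in order:

1. $(B_0)$, $n$ times;
2. $(B_t)$, 16 times, and then $(N)$;
3. $(B_0)$, $n$ times;
4. the period consisting of 16 moves $(B_1)$ and one move $(H)$, repeated forever.

Put $\lambda_t=\big(\frac{28-t}{28+t}\big)^{16}$, so that $\lambda_0=1$ and $\lambda_1<1/3$. Each period halves the cells and multiplies the modulus of the amplitude by $2\lambda_1<2/3$. Hence the intervals stay in a bounded set, their masses are summable, and the residual tends to zero in $L^1$. The sum of all terms is therefore $-28e_0$.

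Let $Z(t)=\sum pm$, summed over these terms. The coefficients of the terms in $(B_0)$ add up to $6$, and each such move advances by five cells. Stage 1 thus contributes $15n^2+O(n)$ to $Z(t)$, and stage 3 contributes $-45\lambda_tn^2+O(n)$. The other stages contribute $O(n)$. Hence
$$Z(t)=15n^2(1-3\lambda_t)+O(n).$$
For large $n$ we have $Z(0)<0<Z(1)$. By continuity, we can fix $t$ with $Z(t)=0$.

**Step 4: the left half.** Reflect all terms in the origin and reverse their signs. The new terms sum to $28e_0$, so $w=\tilde w$. At the origin, a positive multiple of $\beta_{-1,0}$ is followed by a negative multiple of $\beta_{0,1}$. The lists therefore remain chains of overlapping intervals.

The two lists are now mirror images of each other. They have the same total mass, which we normalize to one, and the same $\mathbf E(m^2+r^2)$. The difference of their mean midpoints is proportional to $Z(t)=0$. Thus they define two strict p-boxes with the same $w$, $\nu$ and $Q$, which are 2-equivalent by Lemma 1. They are distinct, since their radii differ at every midpoint.

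Near either end of $J$, advancing by two periods divides lengths by four and multiplies masses by a constant. The form $\sqrt{w/D}\,dx$ is invariant under such a change. Its integral therefore grows linearly with the number of periods, while the tail of $\nu$ decreases geometrically. This proves the last assertion. ∎

Thus, in this sense, criterion (5) is sharp up to a constant factor in the exponent.

## 5. Cubic functions and higher degrees

One more degree removes all tail and connectedness assumptions. It even allows nested focal sets, so we work with arbitrary random intervals.

**Proposition 4.** *Let $d\ge3$. Two random intervals are $d$-equivalent if and only if their laws agree on $\{a<b\}$ and*
$$\mathbf E\big[a^j\mathbf 1_{a=b}\big]=\mathbf E\big[\tilde a^j\mathbf 1_{\tilde a=\tilde b}\big],\qquad j=0,\dots,d.$$

We count components of level sets, as Troffaes and Destercke [8] do for p-boxes. This leads to integrals over elliptic arcs. We then use the Fourier–Volterra reduction that is standard in integral geometry [6].

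*Proof.* Sufficiency follows from (1). For necessity, it is enough to show that 3-equivalence determines the law on $\{a<b\}$. The moment identities then follow from (1) by subtraction.

**Step 1: the non-linear part of a cubic expectation.** Let $h(x)=4y^3-3y$, where $y=(x-c)/R$ and $R>0$. For $|t|<1$, let $x_1(t)<x_2(t)<x_3(t)$ be the roots of $h=t$.

For almost every real $t$, the number of components of $\{h>t\}\cap[a,b]$ is $\mathbf 1_{h(a)>t}$ plus the number of upcrossings of $t$ in $(a,b)$. It is at most two, with equality exactly when $|t|<1$, $a<x_2(t)$ and $b>x_3(t)$. Subtracting $\mathbf 1_{h(a)>t}$ and integrating over $t$ gives
$$\max_{[a,b]}h-h(a)=\int_a^b(h')_+-\int_{-1}^1\mathbf 1_{a<x_2(t),\,b>x_3(t)}\,dt.$$
With $G(x,y)=\mathbf P(a<x,\ b>y)$, we obtain
$$\overline{\mathbb E}(h)=\mathbf Eh(a)+\int(h')_+w-\int_{-1}^1G(x_2(t),x_3(t))\,dt. \tag{10}$$

The lower expectations of the increasing functions $x$, $x^3$ and $(x+1)^3$ determine the first three moments of $a$, hence $\mathbf Eh(a)$. Lemma 1 determines $w$. The last integral in (10) is therefore the same for two 3-equivalent random intervals.

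**Step 2: Fourier transform.** For $\tau>0$, put $g(z,\tau)=(G-\tilde G)(z-\tau,z+\tau)$. If $t=-\cos3\theta$ with $0<\theta<\pi/3$, the roots $x_2,x_3$ are $c+R\cos(\pi/3\pm\theta)$. Substitute
$$T=\tfrac34R,\qquad v=\tfrac2{\sqrt3}\sin\theta,\qquad \chi(v)=\sqrt{1-\tfrac34v^2},\qquad k(v)=\frac{1-v^2}{\chi(v)}.$$
The two roots then have midpoint $c+\frac23T\chi(v)$ and half-distance $Tv$, and $dt=\frac{27}4\,v\,k(v)\,dv$. Thus
$$\int_0^1g\big(c+\tfrac23T\chi(v),\,Tv\big)\,v\,k(v)\,dv=0\qquad(c\in\mathbb R,\ T>0).$$

Since $G(z-\tau,z+\tau)=\mathbf P(|z-m|<r-\tau)$, the function $g(\cdot,\tau)$ has $L^1$ norm at most $2\Sigma$. Fix a frequency $\xi$, and let $f(\tau)$ be the Fourier transform of $g(\cdot,\tau)$ at $\xi$. Then $f$ is bounded and continuous, and
$$\int_0^1f(Tv)\,v\,K(T,v)\,dv=0,\qquad K(T,v)=k(v)\,e^{2i\xi T\chi(v)/3}. \tag{11}$$

**Step 3: uniqueness.** Define $\psi$ by $\psi''(\tau)=\tau f(\tau)$ and $\psi(0)=\psi'(0)=0$, so that $\psi(\tau)=O(\tau^3)$. The kernel $K$ is smooth, with $K(T,1)=0$ and $|K_v(T,1)|=|k'(1)|=4$. Two integrations by parts in (11) give
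$$4|\psi(T)|\le\int_0^1|\psi(Tv)|\,|K_{vv}(T,v)|\,dv. \tag{12}$$

The function $k=\frac43\chi-\frac1{3\chi}$ is concave, because $\chi$ is positive and concave. Also $k'(0)=0$ and $k'(1)=-4$. Therefore
$$\int_0^1v^3|k''|\,dv<\int_0^1|k''|\,dv=4.$$
By continuity, there are $T_0>0$ and $\eta<1$ such that $\int_0^1v^3|K_{vv}(T,v)|\,dv\le4\eta$ for $T\le T_0$.

By (12), the finite number $\sup_{0<\tau\le T_0}|\psi(\tau)|/\tau^3$ is at most $\eta$ times itself. Hence $\psi=0$ on $[0,T_0]$. On any interval $[T_0,T_1]$, (12) now gives $|\psi(T)|\le C\int_{T_0}^T|\psi|$, and Gronwall's lemma gives $\psi=0$.

So $f=0$ for every $\xi$, and $G=\tilde G$ almost everywhere on $\{x<y\}$. On this open set, the distribution $-\partial_x\partial_yG$ is the law of $(a,b)$. ∎

For a p-box, let $\sigma(B)=\mathbf P(a=b\in B)$ be its *precise part*. We can now describe all solutions of the inverse problem.

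**Corollary 2.** *Let $d\ge3$. The p-boxes that are $d$-equivalent to a given one are obtained by keeping its non-degenerate focal sets, with their masses, and replacing $\sigma$ by any positive measure on $\{D=0\}$ with the same moments of orders $0,\dots,d$. In particular, every p-box with $\sigma=0$ is 3-determinate.*

*Proof.* By Proposition 4, it remains only to decide when the modified law is carried by a chain. A point $\{x\}$ is comparable with $[a,b]$ exactly when $x\notin(a,b)$. This holds for all intervals in the support of the non-degenerate part exactly when $D(x)=0$. ∎

In degree three or more, all the ambiguity therefore lies in a classical truncated moment problem for the precise part.

**Example 4.** The two p-boxes of Proposition 3 give the same expectation bounds for every quadratic loss, but some cubic loss separates them. Hence three is the least degree that determines every p-box without a precise part.

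## 6. Conclusions

The non-linearity of lower expectations lets polynomials of very low degree identify a p-box. The mean–variance region records two functions of the area between the bounds: its vertical width and the distribution of its horizontal midpoints. These determine a strict p-box unless an ambiguity develops in both tails. Cubic functions remove that ambiguity and also identify non-degenerate random intervals that are not p-boxes.

Three questions are not settled here:

- **Exact criterion in degree two.** Propositions 1 and 2 give sufficient conditions only, and we do not know the best constant in the exponent of (5).
- **Smooth counterexamples.** The bounds in Proposition 3 are step functions. We do not know whether they can be taken continuous.
- **Stability.** Recovering $w$ and $\nu$ requires two differentiations, so reconstruction from finitely many approximate expectations needs a separate error analysis.
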